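\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathcal}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rff}{R_{\mathrm{ff}}}
\newcommand{\Rdyn}{R_{\mathrm{dyn}}}

\begin{document}

\title{The Limits of Invertible Interval Dynamics in Lossy Coding of Markov Sources with Feedforward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decoder that iterates invertible maps of an interval, driven by a feedforward link, is known to approach the rate-distortion function of any discrete memoryless source. We determine what such decoders can achieve for a stationary irreducible finite-alphabet Markov source. For one-to-one, piecewise continuous maps selected by the time and the latest source symbol, we give a single-letter characterization of the optimal tradeoff between rate, distortion and the number of pieces. With subexponentially many pieces, the best rate is Steinberg's common-reconstruction function, with the previous symbol as side information, time-shared with zero-rate prediction. For the binary symmetric Markov source under Hamming distortion, this is the Wyner--Ziv function. If the transition probabilities are positive, fixed piecewise affine homeomorphisms approach the limit. For such sources and small positive Hamming distortion, the limit equals the feedforward rate-distortion function only when the source is memoryless.
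\end{abstract}

\section{Introduction}
A code can be specified by a dynamical system. In lossless compression, a source sequence is the itinerary of a point under a map of the unit interval, and it is described by locating that point \cite{vallee}. Shayevitz \cite{shay} carried this idea over to lossy compression with feedforward, where the decoder learns each source symbol $Y_k$ just after producing its reconstruction $X_k$. The message is an initial state $\theta_1$ in the unit interval, and the decoder runs the recursion
\begin{equation}\label{eq:rec}
X_k=\sigma(\theta_k),\qquad \theta_{k+1}=T_{Y_k}(\theta_k).
\end{equation}
The maps $T_y$ are invertible, which lets the encoder find $\theta_1$ by running the system backward. He showed that piecewise affine maps, dual to the posterior matching feedback scheme \cite{pm}, approach the rate-distortion function of every discrete memoryless source. He closed by asking how the framework fares for sources with memory.

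The benchmark for that question is well understood. Coding with feedforward originates in competitive prediction \cite{wm}, and its rate-distortion function $\Rff(D)$ is given by directed information \cite{vp,np}. For a Markov source, with $(S,Y)$ denoting two consecutive symbols, it reduces to the conditional rate-distortion function (cf.\ \cite{vp2})
\begin{equation}\label{eq:ff}
\Rff(D)=\min\{I(X;Y|S):\ \E d(X,Y)\le D\}.
\end{equation}
Another simple scheme for memoryless sources appears in \cite{mw}, and posterior matching was adapted to finite-state channels in \cite{ba}. We know of no earlier lower bound that takes the structure of (\ref{eq:rec}) into account. One might expect that there is none, since a real number has room for both the message and the previous symbol.

In this paper we show that invertibility has a price, and we compute it for every stationary irreducible finite-alphabet Markov source. We allow any set of initial states and any one-to-one maps, even ones that vary with time and block length $n$. We only bound the number of intervals needed for the maps to be piecewise continuous and the readout $\sigma$ piecewise constant. Theorem \ref{thm:region} gives the exact tradeoff between rate, distortion and the exponent of this number. With $2^{o(n)}$ intervals, the best rate is the lower convex envelope of
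\begin{equation}\label{eq:cr}
R_{\mathrm{cr}}(D)=\min\{I(X;Y|S):\ X-Y-S,\ \E d(X,Y)\le D\}
\end{equation}
and the point attained by zero-rate prediction. This is Steinberg's function for coding with common reconstruction \cite{steinberg}. If the readout may also consult the previous symbol, the best rate is exactly the Wyner--Ziv function \cite{wz}. Thus a Markov constraint that normally expresses the encoder's ignorance of the side information arises here from the dynamics alone, although the encoder sees the whole source sequence.

Two further results assume positive transition probabilities. Theorem \ref{thm:fixed} approaches the above envelope with fixed homeomorphisms and the uniform grid of initial states used in \cite{shay}. Theorem \ref{thm:ham} shows that at small positive Hamming distortion, every such source with memory requires exponentially many intervals to reach $\Rff(D)$, and gives the exact exponent. In this sense the memoryless assumption in \cite{shay} cannot be removed.

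Our lower bound starts from the observation in \cite[Lemma 2]{shay} that a given source sequence admits only $O(n)$ reconstructions. Its division into past and future resembles the invariance principle for random dynamical systems \cite{led,av}, though we use no result from that theory. The constructions borrow the martingale argument of \cite{pm} and the random rotations of \cite{leg,rpm}, and their rate accounting is that of bits-back coding \cite{bb}.

\section{Preliminaries}
Logarithms are to base 2, $h_b$ is the binary entropy function, and $\bar\alpha=1-\alpha$. We write $y_i^j=(y_i,\ldots,y_j)$, and $X-Y-S$ for a Markov chain. An interval may be open, closed, half-open or a single point, and $|J|$ is the length of the interval $J$.

The source $Y_0,Y_1,\ldots$ is a stationary irreducible Markov chain over a finite alphabet $\m Y$, and $(S,Y)$ is distributed as $(Y_0,Y_1)$. The reconstruction alphabet $\m X$ is finite. It costs nothing to let the distortion $d(x,s,y)\in[0,\infty)$ depend on the previous symbol $s$ as well, and we do so. For $X$ jointly distributed with $(S,Y)$, put $\bar d(X)=\E d(X,S,Y)$. The best distortion of a predictor is
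\[
D_0=\min_{g:\m Y\to\m X}\E d(g(S),S,Y).
\]

An \textit{invertible decoder} with block length $n$ and $K$ \textit{pieces} consists of:
\begin{itemize}
\item A bounded interval $\m I$, the state space.
\item One-to-one maps $T_{k,y}:\m I\to\m I$, for $1\le k<n$ and $y\in\m Y$. They need not be onto.
\item Readouts $\sigma_k:\m I\to\m X$, for $1\le k\le n$.
\item For each $k$, a partition of $\m I$ into at most $K$ intervals, the pieces at time $k$. On each piece $\sigma_k$ is constant and every $T_{k,y}$ is continuous, hence strictly monotone.
\end{itemize}
An initial state $\theta_1$ and a source sequence determine the \textit{orbit} $\theta_{k+1}=T_{k,y_k}(\theta_k)$ and the reconstruction $x_k=\sigma_k(\theta_k)$. The decoder is \textit{time-invariant} if the maps and readouts do not depend on $k$. The decoder in \cite{shay} is time-invariant with $K=|\m X|$.

A \textit{code} is a decoder together with a finite set $A\subset\m I$ and an encoder that picks an initial state in $A$ as a function of $Y_0^n$. Its distortion is $n^{-1}\sum_{k=1}^n\E d(X_k,Y_{k-1},Y_k)$. The symbol $Y_0$ enters only one term, so hiding it from the encoder would change nothing asymptotically. A triple $(R,\kappa,D)$ is \textit{achievable} if for every $\eps>0$ and all large $n$ there is a code with
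\[
|A|\le 2^{n(R+\eps)},\qquad K\le 2^{n(\kappa+\eps)},\qquad \text{distortion at most } D+\eps .
\]
The least $R$ for which $(R,0,D)$ is achievable is denoted $\Rdyn(D)$.

Finally, let $\m R$ be the set of triples $(R,\kappa,D)$ for which there are $\alpha\in[0,1]$ and $\m X$-valued random variables $X,X'$, jointly distributed with $(S,Y)$, such that
\begin{equation}\label{eq:region}
\begin{aligned}
R&\ge \alpha I(X;Y|S)+\bar\alpha I(X';Y|S),\\
\kappa&\ge \alpha I(X;S|Y)+\bar\alpha I(X';Y|S),\\
D&\ge \alpha\bar d(X)+\bar\alpha\bar d(X').
\end{aligned}
\end{equation}
The set $\m R$ is closed, by compactness.

\section{A Lower Bound}
\subsection{Motivation}
Fix the source sequence and slide the initial state to the left. The reconstruction does not change until the orbit reaches the edge of a piece at some time $t$. From that edge the orbit can be recomputed in both directions. After time $t$ it depends only on past source symbols. Before time $t$, because the maps are invertible, it depends only on present and future ones.

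Naming the time and the edge takes about $\log(nK)$ bits. If this is $o(n)$, the later part of the orbit can do no better than a predictor. In the earlier part, $X_k$ cannot be correlated with $Y_{k-1}$ except through $Y_k$. These are the two phases in (\ref{eq:region}).

\subsection{Anchored Orbits}
\begin{lemma}\label{lem:anchor}
For every invertible decoder there are sets $\Omega_1,\ldots,\Omega_n\subset\m I$, each of size at most $2K$, with the following property. For every source sequence and every orbit, some orbit driven by the same source sequence visits the same pieces and lies in $\Omega_t$ at some time $t$.
\end{lemma}
\begin{proof}
Call $J'\subseteq J$ an initial segment of $J$ if it contains every point of $J$ lying below one of its points, and define final segments symmetrically. A nonempty intersection of two intervals is an initial segment of at least one of them, and a final segment of at least one of them.

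Fix the source sequence and the pieces $\Pi_1,\ldots,\Pi_n$ visited by the orbit. Let $f_k$ map the initial state to the state at time $k$, and let
\[
J_k=\{\theta:\ f_j(\theta)\in\Pi_j\text{ for all }j\le k\}.
\]
By induction, $J_k$ is an interval on which $f_{k+1}$ is continuous and strictly monotone, and $f_{k+1}(J_{k+1})=f_{k+1}(J_k)\cap\Pi_{k+1}$.

Let $t$ be the least index such that $J_n$ is an initial segment of $J_t$. We claim that $f_t(J_n)$ is an initial or final segment of $\Pi_t$. This is clear if $t=1$. Otherwise $J_t$ is not an initial segment of $J_{t-1}$, by minimality. If $f_t$ is increasing on $J_{t-1}$, then $f_t(J_t)=f_t(J_{t-1})\cap\Pi_t$ is not an initial segment of $f_t(J_{t-1})$. It is therefore an initial segment of $\Pi_t$, and so is $f_t(J_n)$. If $f_t$ is decreasing, the same argument gives a final segment.

There are finitely many source sequences and sequences of pieces. So for each piece at time $t$, finitely many nonempty initial segments arise in this way. They are nested, and thus have a common point. The same holds for the final segments. Put these two points of each piece in $\Omega_t$. Then $f_t(J_n)$ meets $\Omega_t$, as required.
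\end{proof}

\begin{lemma}\label{lem:single}
There is a sequence $\gamma_n\to0$, depending only on the source, for which the following holds. For every code there are random variables $B\in\{1,2\}$ and $X\in\m X$, jointly distributed with $(S,Y)$, such that $\bar d(X)$ is the distortion of the code and, with $\beta=\Prob(B=1)$,
\begin{enumerate}[(a)]
\item $I(X;Y|S,B)\le n^{-1}\log(n|A|)$,
\item $\beta I(X;S|Y,B=1)+\bar\beta I(X;Y|S,B=2)\le n^{-1}\log(2nK)$,
\item $|P_{BSY}(1,s,y)-\beta P_{SY}(s,y)|\le\gamma_n$ for all $s,y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:anchor} to the orbit chosen by the encoder. This gives a time $\tau$ and a point $\omega\in\Omega_\tau$, both functions of $Y_0^n$. Let $B_k=1$ for $k<\tau$ and $B_k=2$ for $k\ge\tau$. Let the law of $(B,X,S,Y)$ be the average over $1\le k\le n$ of the laws of $(B_k,X_k,Y_{k-1},Y_k)$. Conditional distributions given null events are chosen arbitrarily.

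The left side of (c) is at most
\[
\E\max_{t\le n}\frac1n\Big|\sum_{k<t}\big(\ind\{Y_{k-1}=s,Y_k=y\}-P_{SY}(s,y)\big)\Big|,
\]
which tends to zero by the ergodic theorem and bounded convergence.

Let $P$ be the law of $Y_0^n$. For any distributions $(Q_v)_{v\in\m V}$ on $\m Y^{n+1}$ and any $\m V$-valued $V$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\log\frac{Q_V(Y_0^n)}{P(Y_0^n)}\le\log\E\sum_{v}\frac{Q_v(Y_0^n)}{P(Y_0^n)}\le\log|\m V| .
\end{equation}
For (a), let $V$ consist of the initial state and $\tau$. A value $v$ determines each $b_k$, and determines $x_k$ as a function of $y_1^{k-1}$. Hence
\[
Q_v(y_0^n)=P_S(y_0)\prod_{k=1}^nP_{Y|BXS}(y_k|b_k,x_k,y_{k-1})
\]
is a distribution. The left side of (\ref{eq:jensen}) equals $nI(B,X;Y|S)\ge nI(X;Y|S,B)$.

For (b), let $V=(\tau,\omega)$, which takes at most $2nK$ values. Fix a value $v=(t,\omega)$ and consider the orbit that is at $\omega$ at time $t$. For $k\ge t$, its reconstruction $x_k^v$ is a function of $y_t^{k-1}$. For $k<t$, the maps being one-to-one, $x_k^v$ is a function of $y_k^{t-1}$. We define this function arbitrarily where the preimage does not exist. By Lemma \ref{lem:anchor}, $X_k=x_k^V$ for all $k$. Put
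\[
Q_v(y_0^n)=P_S(y_{t-1})\prod_{k=1}^{t-1}P_{S|BXY}(y_{k-1}|1,x_k^v,y_k)\prod_{k=t}^nP_{Y|BXS}(y_k|2,x_k^v,y_{k-1}).
\]
Summing over $y_n,\ldots,y_t$ and then over $y_0,\ldots,y_{t-1}$, in this order, shows that $Q_v$ is a distribution. For every $t$, the source law factors in the same pattern:
\[
P(y_0^n)=P_S(y_{t-1})\prod_{k=1}^{t-1}P_{S|Y}(y_{k-1}|y_k)\prod_{k=t}^nP_{Y|S}(y_k|y_{k-1}).
\]
The left side of (\ref{eq:jensen}) is therefore $n$ times
\[
\beta\,\E\Big[\log\frac{P_{S|BXY}(S|1,X,Y)}{P_{S|Y}(S|Y)}\,\Big|\,B=1\Big]
+\bar\beta\,\E\Big[\log\frac{P_{Y|BXS}(Y|2,X,S)}{P_{Y|S}(Y|S)}\,\Big|\,B=2\Big].
\]
Each conditional expectation is the corresponding mutual information in (b) plus a conditional divergence, which is nonnegative.
\end{proof}

\begin{lemma}\label{lem:conv}
Every achievable triple lies in $\m R$.
\end{lemma}
\begin{proof}
Take codes with $\eps\to0$ and $n\to\infty$, and a subsequence along which the laws in Lemma \ref{lem:single} converge. By (c), $B$ is independent of $(S,Y)$ in the limit. Let $\alpha=\Prob(B=1)$, and let $P_{X|SY}$ and $P_{X'|SY}$ be the limiting channels given $B=1$ and $B=2$. The left sides of (a) and (b) and the distortion are continuous in the joint law, so (\ref{eq:region}) follows.
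\end{proof}

\begin{remark*}
Suppose that the maps at time $k$ are continuous and strictly monotone on each piece, but only at most $m_k$-to-one overall. Lemma \ref{lem:anchor} is unaffected. In the proof of (b), add to $V$ the index of the preimage taken at each step. Then Lemmas \ref{lem:single} and \ref{lem:conv} hold with $K\prod_k m_k$ in place of $K$. Thus $\kappa$ also bounds from below the rate at which a decoder with few pieces must erase information, in the sense of reversible computation \cite{bennett}.
\end{remark*}

\section{Lossy Coding of Markov Sources}
\subsection{The Optimal Tradeoff}
To match the bound, we place about $2^{n\kappa}$ small random systems side by side. In each one, the backward orbit simulates the channel $P_{X|Y}$. The encoder selects a system in which that orbit also happens to have the right correlation with the previous symbols.

\begin{lemma}\label{lem:ach}
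Every triple in $\m R$ is achievable by time-invariant decoders.
\end{lemma}
\begin{proof}
By continuity, we may assume that the channels $P_{X|SY}$ and $P_{X'|SY}$ in (\ref{eq:region}) are strictly positive. Put
\[
a=I(X;Y|S),\qquad b=I(X;S|Y),\qquad c=I(X';Y|S).
\]
We may also assume $a\ge b$. Indeed, $I(X;Y|S)$ is convex in the channel. So if $a<b$, then (\ref{eq:region}) remains true with $\alpha$ replaced by $0$, $P_{X'|SY}$ replaced by $\alpha P_{X|SY}+\bar\alpha P_{X'|SY}$, and $X$ uniform and independent of $(S,Y)$. Set
\[
\kappa_0=\alpha b+\bar\alpha c\le\kappa,\qquad \rho=\alpha(a-b),\qquad t=\max\{1,\lfloor\alpha n\rfloor\},
\]
and note that $\kappa_0+\rho\le R$.

\textit{A random decoder.} Cut $[0,1)$ into $|\m X|$ equal half-open cells labeled by $\m X$, and let the readout return the label. Let $F_y$ and $G_y$ be the increasing bijections of $[0,1)$ that are affine on each cell and map cell $x$ to an interval of length $P_{X|Y}(x|y)$ and $P_{X|S}(x|y)$, respectively. For $k<t$, put
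\[
T_{k,y}(\theta)=G_y^{-1}\big(F_y(\theta)+r_k \bmod 1\big),
\]
with $r_k$ uniform on $[0,1)$. For $k\ge t$, let $T_{k,y}$ be the increasing affine map of $[0,1)$ onto a random cell with law $P_{X'|S}(\cdot|y)$. All these choices are independent. The maps are one-to-one, and $|\m X|+|\m Y|$ pieces suffice.

Fix $y_0^n$. Draw a state $\xi_t$ with c.d.f.\ $F_{y_t}$, independently of the decoder, and let $\xi_1,\ldots,\xi_n$ be the orbit through it. Because of the rotations, $\xi_1,\ldots,\xi_t$ are independent, with c.d.f.'s $F_{y_1},\ldots,F_{y_t}$. The reconstruction therefore has law
\[
q(x_1^n)=\prod_{k\le t}P_{X|Y}(x_k|y_k)\prod_{k>t}P_{X'|S}(x_k|y_{k-1}),
\]
and given $x_1^n$, the states $\xi_1,\ldots,\xi_t$ are uniform in their cells.

\textit{Good reconstructions.} The law we would like to have is
\[
p(x_1^n)=\prod_{k\le t}P_{X|SY}(x_k|y_{k-1},y_k)\prod_{k>t}P_{X'|SY}(x_k|y_{k-1},y_k).
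\]
Call $x_1^n$ \textit{good} if its average distortion is at most $D+\eps$, if $p(x_1^n)\le 2^{n(\kappa_0+\eps)}q(x_1^n)$, and if
\[
\Lambda_j:=\prod_{k<j}\frac{P_{X|Y}(x_k|y_k)}{P_{X|S}(x_{k+1}|y_k)}\le 2^{n(\rho+\eps)}\qquad\text{for all }j\le t .
\]
Draw $Y_0^n$ from the source and $x_1^n$ from $p$. The logarithm of each factor in $\Lambda_j$ then has mean $H(X|S)-H(X|Y)=a-b\ge0$. An ergodic source and its output through a memoryless channel are jointly ergodic, so all three conditions hold with probability tending to one. Hence, with probability tending to one, the source sequence is such that the good set has $p$-probability at least $1/2$. For such a source sequence, its $q$-probability is at least $2^{-n(\kappa_0+\eps)-1}$.

\textit{Rounding the initial state.} Let $\delta=1/(4n|\m X|)$. Given $x_1^n$, with probability at least $1/2$ each of $\xi_1,\ldots,\xi_t$ is at distance at least $\delta$ from the ends of its cell. Suppose that this holds and that $x_1^n$ is good. If $|\theta_1-\xi_1|<\delta2^{-n(\rho+\eps)}$, we claim that
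\[
\theta_j=\xi_j+\Lambda_j(\theta_1-\xi_1)\qquad\text{for all }j\le t.
\]
Indeed, the right side lies in the cell of $\xi_j$. So the displacement $\Lambda_j(\theta_1-\xi_1)$ changes $F_{y_j}$ at $\xi_j$ by the same amount as the displacement $\Lambda_{j+1}(\theta_1-\xi_1)$ changes $G_{y_j}$ at $\xi_{j+1}$, which gives the induction step. After time $t$ the reconstruction does not depend on the initial state. Thus $\theta_1$ also yields $x_1^n$.

Consequently, for the source sequences above, a uniform grid of $\lceil\delta^{-1}2^{n(\rho+\eps)}\rceil$ midpoints contains a point of average distortion at most $D+\eps$ with probability at least $2^{-n(\kappa_0+\eps)-2}$.

\textit{Combining decoders.} Place $M=\lceil2^{n(\kappa_0+2\eps)}\rceil$ independent copies of this decoder on adjacent intervals, and let $A$ be the union of their grids. All copies fail with probability at most $\exp(-2^{n\eps}/4)$. Since $d$ is bounded, some realization has distortion at most $D+\eps+o(1)$, with $|A|\le 2^{n(R+3\eps)+o(n)}$ and $K\le M(|\m X|+|\m Y|)$.

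To obtain time invariance, place $n$ copies of the state space side by side. Map the $k$th copy into the next by $T_{k,y}$, and translate the last copy onto the first. The resulting maps are one-to-one, and $K$ grows by a factor of $n$.
\end{proof}

Lemmas \ref{lem:conv} and \ref{lem:ach} together give our main result.

\begin{theorem}\label{thm:region}
For a stationary irreducible Markov source and finite alphabets, a triple $(R,\kappa,D)$ is achievable by invertible decoders if and only if it lies in $\m R$. The same is true for time-invariant invertible decoders.
\end{theorem}

Letting $\kappa$ be large recovers (\ref{eq:ff}), since the proof of Lemma \ref{lem:single}(a), with $B$ omitted, applies to every feedforward code. The opposite extreme is the one relevant to \cite{shay}.

\begin{corollary}\label{cor:dyn}
For the same sources,
\begin{equation}\label{eq:dyn}
\Rdyn(D)=\min\big\{\alpha I(X;Y|S):\ \alpha\in[0,1],\ X-Y-S,\ \alpha\bar d(X)+\bar\alpha D_0\le D\big\}.
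\end{equation}
If the readout is allowed to be a function $\sigma_k(\theta_k,Y_{k-1})$, constant in $\theta_k$ on each piece, then the least rate with $\kappa=0$ is the Wyner--Ziv function of $Y$ with side information $S$.
\end{corollary}
\begin{proof}
Put $\kappa=0$ in (\ref{eq:region}). If $\alpha>0$, then $X-Y-S$. If $\alpha<1$, then $X'-S-Y$, so $\bar d(X')\ge D_0$, with equality for the best predictor. This gives (\ref{eq:dyn}).

For the second claim, take as reconstruction letters the functions $u:\m Y\to\m X$, with distortion $d(u(s),s,y)$. The minimum of $I(U;Y|S)$ subject to $U-Y-S$ and the distortion constraint is then the Wyner--Ziv function. Indeed, replacing a general auxiliary variable by the decoding function it induces preserves the Markov chain and the distortion, and does not increase the rate. This function is convex and vanishes at $D_0$, so the time sharing in (\ref{eq:dyn}) does not lower it.
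\end{proof}

\begin{remark*}
The loss disappears if the maps may depend on the last \textit{two} source symbols. Apply Corollary \ref{cor:dyn} to the chain of pairs $(Y_{k-1},Y_k)$. Every channel $P_{X|SY}$ then meets the Markov constraint, and its rate is $I(X;Y|S)$. What Theorem \ref{thm:region} shows is that an invertible state with few pieces cannot supply this extra symbol of memory while it carries the message.
\end{remark*}

\subsection{A Fixed Dynamical System}
The decoders of Lemma \ref{lem:ach} depend on $n$. We now approach $\Rdyn(D)$ with one deterministic system, assuming that $|\m Y|\ge2$ and $p_{\min}=\min_{s,y}P_{Y|S}(y|s)>0$. The orbit first stays in a region where the maps expand and the message is read. It then passes through a gate into a trap, where the maps contract and the state records the previous symbol.

Take $\alpha$, $P_{X|Y}$ and a predictor $g$ attaining (\ref{eq:dyn}). At an arbitrarily small cost in rate and distortion, we may assume $\alpha<1$ and $P_{X|Y}>0$. Call two of the source letters $0$ and $1$. Label $\m X=\{1,\ldots,m\}$ so that $P_{X|Y}(x|0)/P_{X|Y}(x|1)$ is non-increasing in $x$. For a small $\eta>0$, define $U\in\{0,\ldots,m+1\}$ with $U-Y-S$ by
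\[
P_{U|Y}(u|y)=\begin{cases}
\eta\,\ind\{y=0\}, & u=0,\\
(1-\eta)P_{X|Y}(u|y), & 1\le u\le m,\\
\eta\,\ind\{y\ne0\}, & u=m+1.
\end{cases}
\]
Let $N=m+2$ and $E=[0,N]$, and call $[u,u+1)$ the cell of $u$. Let $F_y$ be the c.d.f.\ on the real line with density $P_{U|Y}(u|y)$ on cell $u$, and put $G_s=\sum_yP_{Y|S}(y|s)F_y$. Each $G_s$ is strictly increasing on $E$. The support of $F_y$ is $E_0=[0,N-1]$ for $y=0$, and $E_y=[1,N]$ otherwise. Our ordering of $\m X$ implies that
\begin{equation}\label{eq:gap}
F_0(\theta)-F_1(\theta)\ge\eta\qquad\text{for }\theta\in[1,N-1].
\end{equation}

The system has the following components:
\begin{itemize}
\item The state space is $(-1,N+3)$. The \textit{trap} is $C=[N+1,N+2]$. Its interior contains disjoint nondegenerate closed intervals $C_y$, $y\in\m Y$.
\item On $E_y$, $T_y=G_y^{-1}\circ F_y$, which maps $E_y$ onto $E$. On $C$, $T_y$ is the increasing affine map onto $C_y$.
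\item $T_0(N)$ is a point strictly between $N+1$ and $\min C_0$. Elsewhere the maps are defined by affine interpolation, fixing the two ends of the state space.
\item The \textit{gate} is the interval $\Gamma=T_0^{-1}([N+1,T_0(N)])$. It has positive length and lies in $E$, and $T_0(\Gamma)\subset C$.
\item The readout is $x$ on cell $x\in\m X$, is $g(y)$ on $C_y$, and is a fixed letter elsewhere.
\end{itemize}
Each $T_y$ is an increasing piecewise affine homeomorphism, and $G_y\circ T_y=F_y$ on the whole state space. Since $T_y^{-1}(E)=E_y\subset E$, the closed intervals
\[
\Delta_{k,L}=T_{Y_k}^{-1}\circ\cdots\circ T_{Y_{k+L-1}}^{-1}(E)
\]
decrease with $L$.

\begin{lemma}\label{lem:sync}
Almost surely, $\bigcap_L\Delta_{k,L}$ is a single point $\Theta_k$. Given $(Y_{k-1},Y_k)$, this point has c.d.f.\ $F_{Y_k}$.
\end{lemma}
\begin{proof}
Take $k=1$. Fix $\theta_1\in E$, drive its orbit by the source, and put $W_j=G_{Y_{j-1}}(\theta_j)$. Then $W_{j+1}=F_{Y_j}(\theta_j)$, so $W_j$ is a martingale with values in $[0,1]$. By (\ref{eq:gap}), the conditional variance of its next increment is at least $p_{\min}\eta^2/4$ whenever $\theta_j\in[1,N-1]$. The expected number of such times is therefore finite. From any other point of $E$, the orbit leaves $E$ at the next step with probability at least $p_{\min}$, and it never returns. Hence the orbit leaves $E$ almost surely. It follows that the nonempty interval $\bigcap_L\Delta_{1,L}$ almost surely contains no rational number, and so is a point.

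Next, given $Y_0^L$, draw $\xi_{L+1}$ with c.d.f.\ $G_{Y_L}$, and put $\xi_j=T_{Y_j}^{-1}(\xi_{j+1})$. If $\xi_{j+1}$ has c.d.f.\ $G_{Y_j}$ given $Y_0^j$, then $\xi_j$ has c.d.f.\ $F_{Y_j}$ given $Y_0^j$. By the Markov property, it then has c.d.f.\ $G_{Y_{j-1}}$ given $Y_0^{j-1}$. So $\xi_1$ has c.d.f.\ $F_{Y_1}$ given $Y_0^1$. Finally, $|\xi_1-\Theta_1|\le|\Delta_{1,L}|\to0$.
\end{proof}

Fix $R>\alpha I(U;Y|S)$, and let $A$ consist of the midpoints of $\lceil2^{nR}\rceil$ equal subintervals of the state space. The protocol is as follows.

\medskip\noindent\underline{Encoder}
\begin{enumerate}[(a)]
\item Find the first time $t\ge\max\{1,\alpha n\}$ with $Y_t=0$.
\item Compute $J=T_{Y_1}^{-1}\circ\cdots\circ T_{Y_{t-1}}^{-1}(\Gamma)$ by pulling back its two endpoints.
\item Send any point of $A\cap J$. If there is none, or if no such $t\le n$ exists, send an arbitrary point of $A$.
\end{enumerate}
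\noindent\underline{Decoder}
\begin{enumerate}[(a)]
\item Take the received point as $\theta_1$.
\item Run the recursion (\ref{eq:rec}) for $k=1,\ldots,n$.
\end{enumerate}

All the asymptotic statements that follow hold almost surely. The letter $0$ has positive frequency, so $t=\alpha n+o(n)$. Let $U_k$ be the cell of $\Theta_k$. It is a time-invariant function of $Y_k,Y_{k+1},\ldots$, so $(Y_{k-1},Y_k,U_k)$ is an ergodic process. Its marginal is $P_{SYU}$ by Lemma \ref{lem:sync}.

The probability that $\Delta_{k,L}$ lies inside the cell $U_k$ tends to one as $L\to\infty$. Every orbit starting in $J$ has $\theta_k\in\Delta_{k,L}$ for $k\le t-L$. Apply the ergodic theorem for each $L$, and then let $L\to\infty$. This shows that, uniformly over $\theta_1\in J$, the cell $u_k$ of $\theta_k$ equals $U_k$ at all but $o(n)$ times $k<t$.

Except at finitely many initial states, the derivative of $T_{Y_k}$ at $\theta_k$ is
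\[
P_{U|Y}(u_k|Y_k)\big/P_{U|S}(u_{k+1}|Y_k),
\]
which lies between two positive constants. The logarithm of the derivative of $\theta_t$ with respect to $\theta_1$ is therefore
\[
\alpha n\big(H(U|S)-H(U|Y)\big)+o(n)=\alpha nI(U;Y|S)+o(n),
\]
uniformly on $J$. The image of $J$ is the fixed interval $\Gamma$, so $|J|=2^{-\alpha nI(U;Y|S)+o(n)}$. Hence $J$ meets $A$ for all large $n$.

Before time $t$, the reconstruction agrees with the readout of cell $U_k$ at all but $o(n)$ times. At time $t+1$ the orbit is in the trap. From time $t+2$ on it satisfies $\theta_k\in C_{Y_{k-1}}$, so that $X_k=g(Y_{k-1})$. By the ergodic theorem and bounded convergence, the distortion tends to $\alpha\bar d(X)+\bar\alpha D_0+O(\eta)$. Moreover, $I(U;Y|S)\to I(X;Y|S)$ as $\eta\to0$. Rescaling the state space, we obtain the following.

\begin{theorem}\label{thm:fixed}
Suppose that all transition probabilities of the source are positive and that $\Rdyn(D)<\infty$. For every $\eps>0$ there are increasing piecewise affine homeomorphisms $T_y$ of $(0,1)$ and a step function $\sigma$, independent of time and block length, with the following property. Started from the midpoints of $\lceil2^{n(\Rdyn(D)+\eps)}\rceil$ equal subintervals, the decoder (\ref{eq:rec}) achieves distortion at most $D+\eps$ for all large $n$.
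\end{theorem}

\subsection{Hamming Distortion}
Let $\m X=\m Y=\{0,\ldots,m-1\}$ with $m\ge2$, let $d=\ind\{x\ne y\}$, and fix $0<D<(m-1)p_{\min}$. Define a chain $S-X^*-Y$ by
\[
P_{X^*|S}(x|s)=\frac{P_{Y|S}(x|s)-D/(m-1)}{1-mD/(m-1)},\qquad
P_{Y|X^*}(y|x)=\begin{cases}1-D,&y=x,\\ D/(m-1),&y\ne x.\end{cases}
\]
Both kernels are positive, the second is an invertible matrix, and their composition is $P_{Y|S}$.

\begin{theorem}\label{thm:ham}
For Hamming distortion and $0<D<(m-1)p_{\min}$, the least $\kappa$ for which $(\Rff(D),\kappa,D)$ is achievable is
\[
\kappa^*=\min\{I(X^*;Y|S),\ I(X^*;S|Y)\}.
\]
It is zero if and only if the source is memoryless. In particular, $\Rdyn(D)>\Rff(D)$ for every such source with memory.
\end{theorem}
\begin{proof}
Take a point of $\m R$ with distortion $D$. Let $B$ be a time-sharing variable independent of $(S,Y)$, and let $\hat X$ equal $X$ or $X'$ according to $B$. Put $Z=Y-\hat X \bmod m$. Since $\Prob(Z\ne0)\le D<(m-1)/m$,
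\[
R\ge H(Y|S)-H(Z|\hat X,S,B)\ge H(Y|S)-h_b(D)-D\log(m-1).
\]
The channel of $X^*$ attains this bound, so the right side is $\Rff(D)$.

Equality forces $Z$ to be independent of $(\hat X,S,B)$, with mass $1-D$ at zero and the rest spread uniformly. Thus $Y$ is obtained from $\hat X$ through $P_{Y|X^*}$. As this matrix is invertible, the law of $\hat X$ given $(S,B)$ must be $P_{X^*|S}$. So each of $X,X'$ that has positive weight has the same joint law with $(S,Y)$ as $X^*$. Minimizing the second line of (\ref{eq:region}) over $\alpha$ gives $\kappa^*$.

We have $I(X^*;Y|S)>0$, because $P_{X^*|S}$ is positive and the rows of $P_{Y|X^*}$ are distinct. Also, $I(X^*;S|Y)=0$ exactly when
\[
P_{X^*|S}(x|s)\,P_{Y|X^*}(y|x)\big/P_{Y|S}(y|s)
\]
does not depend on $s$. Dividing this expression for two letters $y,y'$ shows that $P_{Y|S}(y|s)/P_{Y|S}(y'|s)$ then does not depend on $s$, so the source is memoryless. The converse is immediate. The last claim follows since $\m R$ is closed.
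\end{proof}

\begin{example*}[Binary Symmetric Markov Source]
Let the source change its value with probability $p\in(0,1/2)$, and let $0<D<p$. Then $\Rff(D)=h_b(p)-h_b(D)$ and $D_0=p$. By convexity and symmetry, the minimum in (\ref{eq:cr}) is attained by a binary symmetric channel. So $\Rdyn$ is the lower convex envelope of
\[
h_b\big(p(1-D)+(1-p)D\big)-h_b(D)
\]
and the point $(p,0)$. This is precisely the Wyner--Ziv function of the doubly symmetric binary source \cite{wz}. The exponent in Theorem \ref{thm:ham} is
\[
\kappa^*=h_b(p)-\max\Big\{h_b(D),\ h_b\Big(\frac{p-D}{1-2D}\Big)\Big\}.
\]
For $p=1/4$ and $D=1/10$, we get $\Rff\approx0.342$, $\Rdyn\approx0.411$ and $\kappa^*\approx0.115$.

Gray \cite{gray} showed that the rate-distortion function without feedforward also equals $h_b(p)-h_b(D)$ for $D\le\frac12\big(1-\sqrt{1-p^2/(1-p)^2}\big)$. For positive $D$ in this range, invertible decoders with subexponentially many pieces thus need a strictly higher rate than block codes that ignore the feedforward link.
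\end{example*}

\section{Conclusions}
For finite Markov sources, we found the exact tradeoff between rate, distortion and number of pieces for invertible interval decoders driven by the latest source symbol. With few pieces, the optimal test channel must ignore the previous symbol, except during a phase of pure prediction. The feedforward rate-distortion function can be recovered by using exponentially many pieces, or by giving the maps a second symbol.

The lower bound concerns maps that can be inverted, as the protocol in \cite{shay} requires. The general definition of a dynamical source given there also admits many-to-one maps, for which our bound holds only in the weaker form of the remark after Lemma \ref{lem:conv}. We have not treated sources that fail to be Markov. These may include sources generated by a Markovian noise component, as proposed in \cite{shay}. Lemma \ref{lem:anchor} makes no assumption on the source, and is a natural starting point for that case.

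\begin{thebibliography}{99}
\bibitem{vallee} B.~Vall\'ee, ``Dynamical sources in information theory: Fundamental intervals and word prefixes,'' \emph{Algorithmica}, vol.~29, 2001.
\bibitem{shay} O.~Shayevitz, ``A symbolic dynamical system approach to lossy source coding with feedforward,'' arXiv:1001.3486, 2010.
\bibitem{pm} O.~Shayevitz and M.~Feder, ``Optimal feedback communication via posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.
\bibitem{wm} T.~Weissman and N.~Merhav, ``On competitive prediction and its relation to rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~12, 2003.
\bibitem{vp} R.~Venkataramanan and S.~S. Pradhan, ``Source coding with feed-forward: Rate-distortion theorems and error exponents for a general source,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~6, 2007.
\bibitem{np} I.~Naiss and H.~Permuter, ``Computable bounds for rate distortion with feed-forward for stationary and ergodic sources,'' arXiv:1106.0895, 2011.
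\bibitem{vp2} R.~Venkataramanan and S.~S. Pradhan, ``On evaluating the rate-distortion function of sources with feed-forward and the capacity of channels with feedback,'' arXiv:cs/0702009, 2007.
\bibitem{mw} E.~Martinian and G.~W. Wornell, ``Source coding with fixed lag side information,'' arXiv:cs/0410008, 2004.
\bibitem{ba} J.~H. Bae and A.~Anastasopoulos, ``A posterior matching scheme for finite-state channels with feedback,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2010.
\bibitem{steinberg} Y.~Steinberg, ``Coding and common reconstruction,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.
\bibitem{wz} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~1, 1976.
\bibitem{led} F.~Ledrappier, ``Positivity of the exponent for stationary sequences of matrices,'' in \emph{Lyapunov Exponents}, Lecture Notes in Math. 1186, Springer, 1986.
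\bibitem{av} A.~Avila and M.~Viana, ``Extremal Lyapunov exponents: An invariance principle and applications,'' \emph{Invent. Math.}, vol.~181, 2010.
\bibitem{leg} C.~T. Li and A.~El Gamal, ``An efficient feedback coding scheme with low error probability for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~6, 2015.
\bibitem{rpm} O.~Shayevitz and M.~Feder, ``A simple proof for the optimality of randomized posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.
\bibitem{bb} J.~Townsend, T.~Bird and D.~Barber, ``Practical lossless compression with latent variables using bits back coding,'' in \emph{Proc. ICLR}, 2019.
\bibitem{bennett} C.~H. Bennett, ``Logical reversibility of computation,'' \emph{IBM J. Res. Develop.}, vol.~17, no.~6, 1973.
\bibitem{gray} R.~M. Gray, ``Information rates of autoregressive processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~16, no.~4, 1970.
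\end{thebibliography}

\end{document}
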